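# Exact Constants in Gaussian Deconvolution for the Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** A probability measure on $\mathbb R^d$ is to be estimated from $n$ points, $r$ coordinates of which carry a standard Gaussian error. For $r=1$ and any fixed $d$, we find the exact asymptotics of the minimax risk for the loss $W_2^2$. It is equivalent to $\pi^2/(3\log n)$ under a moment bound of order $q>2$, and to $(\pi^2/3)(M\log\log n/\log n)^2$ for measures supported in $[-M,M]^d$. For $r\ge2$ we determine the constant only up to absolute factors. We also compute the asymptotics of the largest $W_2$ distance between two statistically indistinguishable measures on the cube, for $r=1$ and $r=2$: the second noisy direction doubles it. The proofs rest on two sharp inequalities for measures with finite second moments whose characteristic functions agree at low frequencies.

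**Key-words:** Deconvolution, Wasserstein distance, exact minimax constant, optimal recovery, lattices

## 1 Introduction

The distance to a measure of [10] turns an approximation of a measure $\mu$ in the Wasserstein metric $W_2$ into information on the topology of its support. For this reason, Caillerie, Chazal, Dedecker and Michel [8] studied the estimation of a compactly supported $\mu$ from noisy data under the loss $W_2^2$. For Gaussian errors, their kernel estimator has risk at most $C/\log n$. They note that their bound on the bias is attained at a Dirac mass, and that the rate is the same for one noisy direction as for isotropic noise.

The order of magnitude is now understood. On classes defined by moment conditions, [12] show that $1/\log n$ is the minimax rate in every dimension, and [11] weaken the assumptions on the line. For compactly supported measures on the line, [18] obtain the faster rate $\log\log n/\log n$ for $W_1$. None of these works identifies the constant. At logarithmic rates the constant is decisive, since dividing a risk $C/\log n$ by three amounts to replacing $n$ by $n^3$. Exact constants are known for pointwise and $\mathbb L_2$ deconvolution of very smooth densities, where kernel estimators attain them [6]. We know of no such result for Wasserstein deconvolution.

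We observe $Y_i=X_i+\varepsilon_i$ in $\mathbb R^d$, $1\le i\le n$, all the $X_i$ and $\varepsilon_i$ being independent. The $X_i$ have law $\mu$, and the $\varepsilon_i$ have law $\mathcal N(0,I_r)\otimes\delta_0^{\otimes(d-r)}$. Let $\mathbb P_\mu$ be the law of the sample. We consider two classes, and attach to each a frequency $\Lambda_n$ and an open set $S\subset\mathbb R^r$.

| Class | Condition on $\mu$ | $\Lambda_n$ | $S$ |
|---|---|---|---|
| $\mathcal M(q,A)$, with $q>2$, $A>0$ | $\int\lVert x\rVert^q\mu(dx)\le A$ | $\sqrt{\log n}$ | Euclidean unit ball |
| $\mathcal B(M)$, with $M>0$ | support in $[-M,M]^d$ | $\dfrac{\log n}{M\log\log n}$ | $\ell^1$ unit ball |

The second class is the setting of [8]. For $d=1$, the classes of [12] are of the first kind. With $\mu,\nu$ ranging over the class, define the minimax risk and the *resolution limit*

$$\mathcal R_n=\inf_{\hat\mu_n}\sup_\mu\mathbb E_\mu W_2^2(\hat\mu_n,\mu),\qquad \Delta_n=\sup\{W_2(\mu,\nu):\ \mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\le1/2\},$$

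where $\mathrm{TV}$ is the largest difference between the probabilities of an event.

**Theorem 1.** *Fix $1\le r\le d$ and one of the two classes, and let $n\to\infty$.*

1. *If $r=1$, then*
$$\mathcal R_n\sim\frac{\pi^2}{3\Lambda_n^2}\qquad\text{and}\qquad\Delta_n\sim\frac{\pi}{\Lambda_n}.$$
2. *If $r=2$ and the class is $\mathcal B(M)$, then $\Delta_n\sim2\pi/\Lambda_n$, and the limit points of $\Lambda_n^2\mathcal R_n$ lie in $[4\pi^2/3,4\pi^2]$.*
3. *For every $r$, the limit points of $\Lambda_n^2\mathcal R_n$ are at least $r\pi^2/3$. They lie in $[cr^2,\pi^2r^2]$ for $\mathcal M(q,A)$ and in $[cr^3,\pi^2r^3]$ for $\mathcal B(M)$, where $c>0$ is absolute.*

Item 1 says exactly how far the bound of [8] for one noisy direction can be improved. Items 2 and 3 show that the constants separate the two Gaussian cases of [8]. We do not determine the exact constant of $\mathcal R_n$ for $r\ge2$.

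The main difficulty is deterministic: how well do the low frequencies of a probability measure locate it? Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with a finite second moment, and let $\mu^*(\xi)=\int e^{i\langle\xi,x\rangle}\mu(dx)$. For a nonempty bounded open set $\Omega$, let $\lambda_1(\Omega)$ be its first Dirichlet eigenvalue, that is, the infimum of $\int\|\nabla\psi\|^2$ over real $\psi\in C_c^\infty(\Omega)$ with $\int\psi^2=1$.

**Theorem 2.**

1. *If $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $\mu^*=\nu^*$ on $\Omega-\Omega$, then $W_2^2(\mu,\nu)\le\lambda_1(\Omega)$. The bound is optimal when $\Omega$ is a cube, in every dimension.*
2. *If the members of a family $\mathcal F\subset\mathcal P_2(\mathbb R)$ have the same Fourier transform on $(-\Lambda,\Lambda)$, then some $\nu\in\mathcal P_2(\mathbb R)$ satisfies $W_2^2(\mu,\nu)\le\pi^2/(3\Lambda^2)$ for all $\mu\in\mathcal F$. The constant is optimal.*

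Fourier bounds for $W_2$ are usually obtained by smoothing with a positive kernel, as in [8] or in the inequalities of [5] on compact spaces. With the kernel proportional to $|\psi^*|^2$, this loses a factor $4$ in item 1 and a factor $3$ in item 2. For an interval, item 1 can also be deduced from Rio's inequality [17] and the classical Bohr–Favard inequality. To our knowledge, item 1 for $d\ge2$ and item 2 are new.

Theorem 2 is proved in Section 2 and Theorem 1 in Section 3. The appendix compares the optimal constant with that of kernel estimators.

## 2 Measures with the same low frequencies

We write $\star$ for convolution, and $w^+,w^-$ for positive and negative parts.

### 2.1 A correction lemma

In the statistical problem, the low frequencies will agree only approximately. For a real Schwartz function $V$, set

$$N_V(\mu,\nu)=\int(1+\|x\|^2)\,|V\star(\mu-\nu)(x)|\,dx .$$

**Lemma 1.** *Assume that $V^*(0)=1$, that $\mu$ and $\nu$ have second moments at most $B$, with $B\ge1$, and that $N_V(\mu,\nu)\le\delta$. There exist $\tilde\mu,\tilde\nu\in\mathcal P_2$ and $c\in(0,1]$ such that*

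$$\tilde\mu-\tilde\nu=c\,\big(\mu-\nu-V\star(\mu-\nu)\big),\qquad W_2(\mu,\nu)\le W_2(\tilde\mu,\tilde\nu)+4\sqrt{B\delta}.$$

*In particular, $\tilde\mu^*=\tilde\nu^*$ wherever $V^*=1$.*

**Proof of Lemma 1.** Let $w=V\star(\mu-\nu)$ and $m=\int w^+=\int w^-$. Take $c=1/(1+m)$, $\tilde\mu=c(\mu+w^-dx)$ and $\tilde\nu=c(\nu+w^+dx)$. Leave the mass $c\mu$ in place and couple the remaining masses arbitrarily. This gives $W_2^2(\mu,\tilde\mu)\le2mB+2\int\|x\|^2w^-\le4B\delta$. The same bound holds for $\nu$. □

### 2.2 The diameter in any dimension

The coupling below is suggested by the square-root measurement of quantum information [15]. Similar square roots occur in quantum optimal transport [13], and the last step adapts the gradient inequality of [16]. No result of these papers is needed.

**Proof of the inequality in Theorem 2, item 1.** Fix a real $\psi\in C_c^\infty(\Omega)$ with $\int\psi^2=1$, and let $F(x,\xi)=e^{i\langle x,\xi\rangle}\psi(\xi)$. The kernel

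$$\int F(x,\xi)\overline{F(x,\zeta)}\,\mu(dx)=\psi(\xi)\psi(\zeta)\mu^*(\xi-\zeta)$$

is unchanged when $\mu$ is replaced by $\nu$. It defines a positive operator of trace one on $\mathbb L^2(\mathbb R^d)$. Let $s_j^2$, with $s_j>0$, be its nonzero eigenvalues, and let $e_j$ be corresponding orthonormal eigenfunctions. These are $C^1$ and vanish outside the support of $\psi$. Put

$$a_j(x)=s_j^{-1}\int F(x,\xi)\overline{e_j(\xi)}\,d\xi .$$

The $a_j$ are orthonormal both in $\mathbb L^2(\mu)$ and in $\mathbb L^2(\nu)$, and $F=\sum_js_j\,a_j\otimes e_j$ is the singular value decomposition of $F$ for either measure. Consequently

$$\sum_js_j^2|a_j|^2=1\quad(\mu+\nu)\text{-a.e.},\qquad\sum_js_j^2|e_j|^2=\psi^2\quad\text{a.e.}\tag{1}$$

Define, in $\mathbb L^2(\mu\otimes\nu)$ and $\mathbb L^2(\mathbb R^{2d})$ respectively,

$$H(x,y)=\sum_js_j\,a_j(x)\overline{a_j(y)},\qquad\Sigma(\xi,\zeta)=\sum_js_j\,e_j(\xi)\overline{e_j(\zeta)} .$$

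By (1), $|H(x,y)|^2\mu(dx)\nu(dy)$ is a coupling of $\mu$ and $\nu$. We shall prove that

$$\|(x_1-y_1)H\|^2\le I,\qquad\text{where }I=\int(\partial_1\psi)^2.\tag{2}$$

The other coordinates are treated in the same way. Summing over them and minimizing in $\psi$ then gives the result.

Let $D=-i\,\partial/\partial\xi_1$, and set

$$m=\int x_1^2\,d\mu,\qquad x_{jk}=\int x_1a_j\overline{a_k}\,d\mu,\qquad p_{jk}=\int(De_j)\overline{e_k}\,d\xi .$$

The numbers $m$ and $x_{jk}$ are determined by the derivatives of $\mu^*$ on the open set $\Omega-\Omega$, so they are the same for $\nu$. Since $DF=x_1F-ie^{i\langle x,\xi\rangle}\partial_1\psi$ and $\psi$ is real, we have in $\mathbb L^2(\mu\otimes d\xi)$

$$\|DF\|^2=m+I,\qquad\mathrm{Re}\,\langle x_1F,DF\rangle=m .$$

As $s_jDe_j=\int DF\,\overline{a_j}\,d\mu$, Bessel's inequality shows that $\sum s_j^2\|De_j\|^2$ is finite. The operator $D$ is closed, so the expansion of $F$ may be differentiated term by term. Likewise $\Sigma$ belongs to the Sobolev space $H^1$. By (1) and dominated convergence, the expansions of $F$ and $H$ may also be multiplied termwise by $x_1$, and that of $H$ by $y_1$. With double series understood as limits of square partial sums, we get

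$$\sum_js_j^2\|De_j\|^2=m+I,\qquad\mathrm{Re}\sum_{j,k}s_js_k\,x_{jk}p_{jk}=m .$$

Expanding the squares now gives

$$\|(x_1-y_1)H\|^2=2m-2\sum_{j,k}s_js_k|x_{jk}|^2,$$

$$\|(\partial_{\xi_1}+\partial_{\zeta_1})\Sigma\|^2=2(m+I)-2\sum_{j,k}s_js_k|p_{jk}|^2 .$$

Since $|x_{jk}|^2+|p_{jk}|^2\ge2\,\mathrm{Re}(x_{jk}p_{jk})$, it follows that

$$\|(x_1-y_1)H\|^2+\|(\partial_{\xi_1}+\partial_{\zeta_1})\Sigma\|^2\le2I.\tag{3}$$

By (1), $\int|\Sigma(\xi,\zeta)|^2d\zeta=\psi(\xi)^2$. Differentiate this identity, and note that $\mathrm{Re}\int\overline\Sigma\,\partial_{\zeta_1}\Sigma\,d\zeta=0$. For almost every $\xi$,

$$|\psi\,\partial_1\psi|(\xi)=\Big|\mathrm{Re}\int\overline\Sigma\,(\partial_{\xi_1}+\partial_{\zeta_1})\Sigma\,d\zeta\Big|\le|\psi(\xi)|\Big(\int|(\partial_{\xi_1}+\partial_{\zeta_1})\Sigma|^2d\zeta\Big)^{1/2}.$$

Moreover $\partial_1\psi=0$ almost everywhere on $\{\psi=0\}$. The second term of (3) is therefore at least $I$, which proves (2). □

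### 2.3 The radius on the real line

**Proposition 1.** *Let $V$ be a real Schwartz function with $V^*=1$ on $(-\Lambda,\Lambda)$. Let $\mathcal F$ be a finite nonempty set of probability measures on $\mathbb R$ with second moments at most $B$, where $B\ge1$. Assume that $N_V(\mu,\mu')\le\delta$ for all $\mu,\mu'\in\mathcal F$. Then there is a probability measure $\nu$, with second moment at most $B$, such that*

$$\max_{\mu\in\mathcal F}W_2(\mu,\nu)\le\frac{\pi\sqrt{1+12\delta}}{\sqrt3\,\Lambda}+\sqrt{8B\delta}.$$

The proof uses three lemmas. Let $\sigma$ be a signed measure with $\int(1+x^2)\,d|\sigma|<\infty$, zero mass and zero mean. Put

$$U_\sigma(t)=\int(x-t)^+\sigma(dx)=\int(t-x)^+\sigma(dx).$$

This function is integrable and $U_\sigma''=\sigma$, so $U_\sigma^*(\xi)=-\sigma^*(\xi)/\xi^2$. The first lemma is Rio's inequality [17], extended to $\mathbb R^d$ by [4].

**Lemma 2.** *If $\mu,\nu\in\mathcal P_2(\mathbb R)$ have the same mean, then $W_2^2(\mu,\nu)\le4\|U_{\mu-\nu}\|_1$.*

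**Proof of Lemma 2.** For the monotone coupling $(X,X')$, we can write $X-X'=v((X+X')/2)$ with $v$ a $2$-Lipschitz function. If $\phi'=v$, comparing $v$ with its value at the midpoint gives $\phi(X)-\phi(X')\ge(X-X')^2/2$. The left side has expectation $\int v'U_{\mu-\nu}\le2\|U_{\mu-\nu}\|_1$. □

For $\tau\in(0,1)$, let $\ell_\tau(u)=(1-\tau)u^++\tau u^-$. This function is convex and $1$-Lipschitz. The next lemma is a form of the quantile decomposition of the continuous ranked probability score, see [14].

**Lemma 3.** *Let $Z,Z'$ be i.i.d. and integrable. For every measurable $c:(0,1)\to\mathbb R$,*

$$\mathbb E|Z-Z'|\le4\int_0^1\mathbb E\,\ell_\tau(Z-c(\tau))\,d\tau .$$

**Proof of Lemma 3.** With $p(s)=\mathbb P(Z>s)$,

$$\mathbb E\,\ell_\tau(Z-c)=\int_c^\infty(1-\tau)p\,ds+\int_{-\infty}^c\tau(1-p)\,ds\ge\int_{\mathbb R}\big(\min(\tau,p)-\tau p\big)\,ds .$$

The integral of the right side over $\tau$ is $\frac12\int p(1-p)\,ds=\frac14\mathbb E|Z-Z'|$. □

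We shall need one auxiliary function for each level $\tau$:

$$Q_\tau(x)=\frac{\cos x-\cos\pi\tau}{\pi}\int_0^\infty\frac{s^2\,ds}{(x^2+s^2)(\cosh s-\cos\pi\tau)} .$$

This formula is modelled on Bernstein's treatment of $|x|$ in [2]. Approximation for the asymmetric losses $\ell_\tau$ was developed in [1].

**Lemma 4.** *The function $Q_\tau$ is integrable and $Q_\tau^*(\xi)=\xi^{-2}$ for $|\xi|\ge1$. Moreover*

$$\int_0^1\|Q_\tau\|_1\,d\tau\le\frac{\pi^2}2,\qquad\int_0^1\!\!\int_{\mathbb R}\ell_\tau(Q_\tau(x))\,dx\,d\tau=\frac{\pi^2}{24}.$$

**Proof of Lemma 4.** Integrating in $x$ first, $\|Q_\tau\|_1\le2\int_0^\infty s(\cosh s-\cos\pi\tau)^{-1}ds$. The integral of this bound over $\tau$ is $2\int_0^\infty s\,ds/\sinh s=\pi^2/2$.

The transform of $(x^2+s^2)^{-1}$ is $\pi s^{-1}e^{-s|\xi|}$. For $|\xi|\ge1$, multiplying the function by $\cos x$ multiplies this transform by $\cosh s$. Hence $Q_\tau^*(\xi)=\int_0^\infty se^{-s|\xi|}ds=\xi^{-2}$.

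Since $Q_\tau$ has the sign of $\cos x-\cos\pi\tau$, we have $\ell_\tau(Q_\tau)=Q_\tau\chi_\tau$, where almost everywhere

$$\chi_\tau(x)=\mathbf 1_{\{\cos x>\cos\pi\tau\}}-\tau=\sum_{k\ge1}\frac{2\sin k\pi\tau}{\pi k}\cos kx .$$

The partial sums are uniformly bounded, so $\int\ell_\tau(Q_\tau)=\frac2\pi\sum_{k\ge1}k^{-3}\sin k\pi\tau$. Integrating over $\tau$ gives $\frac4{\pi^2}\sum_{k\text{ odd}}k^{-4}=\pi^2/24$. □

**Proof of Proposition 1.** Quantile functions embed $(\mathcal P_2(\mathbb R),W_2)$ isometrically as a closed convex subset of $\mathbb L^2(0,1)$. The center of the smallest ball containing $\mathcal F$ is a convex combination of points of $\mathcal F$ lying on its boundary. It thus represents a measure $\nu$ with second moment at most $B$. Draw $\mu,\mu'$ independently according to the weights of this combination. The squared radius of the ball equals

$$\tfrac12\,\mathbb E\,W_2^2(\mu,\mu').\tag{4}$$

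Fix $\mu_0\in\mathcal F$, and set

$$\sigma_\mu=\mu-V\star(\mu-\mu_0),\qquad u_\mu=-U_{\sigma_\mu-\mu_0},\qquad q_\tau(x)=\Lambda^{-1}Q_\tau(\Lambda x).$$

The transform of $\sigma_\mu-\mu_0$ vanishes on $(-\Lambda,\Lambda)$, and $q_\tau^*(\xi)=\xi^{-2}$ elsewhere. Therefore, *for every* $\tau$,

$$u_\mu+q_\tau\star\mu_0=q_\tau\star\sigma_\mu .$$

By Jensen's inequality for $\mu$ and the Lipschitz property of $\ell_\tau$,

$$\int\ell_\tau(q_\tau\star\sigma_\mu)\le\int\ell_\tau(q_\tau)+\delta\|q_\tau\|_1 .$$

Apply Lemma 3 to $Z=u_\mu(t)$ with the nonrandom choice $c(\tau)=-q_\tau\star\mu_0(t)$, and integrate in $t$. By Lemma 4,

$$\mathbb E\|u_\mu-u_{\mu'}\|_1\le\frac4{\Lambda^2}\Big(\frac{\pi^2}{24}+\frac{\pi^2\delta}2\Big)=\frac{\pi^2(1+12\delta)}{6\Lambda^2}.$$

Lemmas 1 and 2 give $W_2(\mu,\mu')\le2\|u_\mu-u_{\mu'}\|_1^{1/2}+4\sqrt{B\delta}$. The result follows from (4) and Minkowski's inequality. □

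**Proof of the inequality in Theorem 2, item 2.** All members of $\mathcal F$ have the same second moment. For a finite subfamily, apply Proposition 1 with $\Lambda'<\Lambda$, with $V^*$ supported in $(-\Lambda,\Lambda)$, and with $\delta=0$. The center does not depend on $\Lambda'$, so we may let $\Lambda'\uparrow\Lambda$.

The closed $W_2$-balls of radius $\pi/(\sqrt3\Lambda)$ around the members of $\mathcal F$ thus have the finite intersection property. They are weakly compact in $\mathbb L^2(0,1)$, so they have a common point. □

### 2.4 Lattice measures

Let $L\subset\mathbb R^r$ be a lattice of covolume $v(L)$. Its dual is $L^\circ=\{k:\langle k,x\rangle\in2\pi\mathbb Z\text{ for all }x\in L\}$. Let $\rho(L)$ be the maximum of $\mathrm{dist}(x,L)$, and let $G(L)$ be the mean of $\mathrm{dist}(x,L)^2$ over $\mathbb R^r/L$.

For $a>0$ and an integer $m\ge2$, let $g$ be the probability density proportional to $\prod_j(\sin(ax_j)/(ax_j))^{2m}$. Its transform is supported in $[-2ma,2ma]^r$. For $t\in\mathbb R^r/L$, define $\mu_t$ as follows, the second identity being Poisson's formula:

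$$\mu_t=v(L)\sum_{x\in t+L}g(x)\delta_x,\qquad\mu_t^*(\xi)=\sum_{k\in L^\circ}e^{-i\langle k,t\rangle}g^*(\xi+k).\tag{5}$$

**Proof of optimality in Theorem 2.** Take $m=2$ and $L=2\pi(\Lambda+4a)^{-1}\mathbb Z^r$. All the $\mu_t$ belong to $\mathcal P_2$ and have transform $g^*$ on $(-\Lambda,\Lambda)^r$. For any probability measure $\nu$,

$$W_2^2(\nu,\mu_t)\ge\int\mathrm{dist}(x,t+L)^2\,\nu(dx).$$

For $\nu=\mu_0$ and a suitable $t$, the right side is $\rho(L)^2=r\pi^2/(\Lambda+4a)^2$. For any $\nu$, its mean over $t$ is $G(L)=\rho(L)^2/3$. Let $a\to0$, and recall that a cube of side $\Lambda$ has $\lambda_1=r\pi^2/\Lambda^2$. □

## 3 Deconvolution with Gaussian errors

Throughout this section $n$ is large, and $c,C$ are positive constants independent of $n$ and $\mu$. A sequence is *negligible* if it is $O((\log n)^{-b})$ for every $b$.

### 3.1 Estimators and upper bounds

**Proposition 2.** *For either class, $\limsup\Lambda_n^2\Delta_n^2$ and $\limsup\Lambda_n^2\mathcal R_n$ are at most $4\lambda_1(S)$. If $r=1$, then $\limsup\Lambda_n^2\mathcal R_n\le\pi^2/3$.*

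**Remark 1.** On the line, the optimal estimator is the $W_2$-center of a confidence set. We use a finite net to make measurability evident, and make no claim of computational efficiency.

**Proof of Proposition 2.** In Steps 1 to 3 we allow the moment bound $A$ to grow like a power of $\log n$. Note that $\mathcal B(M)$ is contained in a moment class. Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$, fix $\eta\in(0,1/2)$, and let

$$E_n=(1-\eta)\Lambda_nS\times(-2\Lambda_n^2,2\Lambda_n^2)^{d-r}.$$

We denote the norm of $\mathbb L^1(E_n)$ by $\|\cdot\|_{E_n}$.

*Step 1. There are an estimator $\hat\phi_n$ and a negligible $\gamma_n>0$ with $\sup_\mu\mathbb E_\mu\|\hat\phi_n-\mu^*\|_{E_n}\le\gamma_n^2$.*

The volume of $E_n$ is at most a power of $\log n$, so a negligible pointwise error, uniform on $E_n$, is enough. For the moment class, take

$$\hat\phi_n(\xi)=e^{\|\xi'\|^2/2}\,\frac1n\sum_{j=1}^ne^{i\langle\xi,Y_j\rangle}.$$

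It is unbiased, with variance at most $n^{(1-\eta)^2-1}$.

For $\mathcal B(M)$ we use polynomial approximation and unbiased moment estimators, as in [7] and [18]. Let

$$K=\frac{\log n}{\log\log n},\qquad T=(1-\eta)K,\qquad J=\lfloor(1-\eta/2)K\rfloor .$$

The $k$-th Chebyshev coefficient of $z\mapsto e^{iTz}$ has modulus at most $2e^{T\sinh s-ks}$ for every $s\ge0$. Take $s>0$ small and fixed. The truncation $P$ of the Chebyshev series at degree $J$ then has error at most $Ce^{-cK}$ on $[-1,1]$. Taking $s=0$ shows that $|P(z)|\le2(J+1)(1+2|z|)^J$ on $\mathbb C$.

For $\xi\in E_n$, the variable $\langle\xi',X_j'\rangle/T$ lies in $[-1,1]$. It is observed with a Gaussian error of standard deviation $\sigma=\|\xi'\|/T\le1/M$. Let $Z,Z'$ be independent standard normal variables and set $\tilde P(y)=\mathbb EP(y+i\sigma Z')$. By rotation invariance of $Z+iZ'$, we have $\mathbb E\tilde P(z+\sigma Z)=P(z)$. For $|z|\le1$,

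$$\mathbb E|\tilde P(z+\sigma Z)|^2\le4(J+1)^2\,\mathbb E\big(3+2\sigma|Z+iZ'|\big)^{2J}\le C^JJ!\le n^{1-\eta/2+o(1)}.$$

Thus

$$\hat\phi_n(\xi)=\frac1n\sum_{j=1}^n\tilde P\big(\langle\xi',Y_j'\rangle/T\big)\,e^{i\langle\xi'',Y_j''\rangle}$$

has bias at most $Ce^{-cK}$ and variance at most $n^{-\eta/2+o(1)}$. Both are negligible.

*Step 2. Measures with close transforms.* Fix an even smooth function $0\le\chi\le1$, compactly supported in $(1-\eta)S\times(-2,2)^{d-r}$ and equal to $1$ on $(1-2\eta)S\times(-1,1)^{d-r}$. Define $V_n$ by $V_n^*(\xi)=\chi(\xi'/\Lambda_n,\xi''/\Lambda_n^2)$.

Let $\mu,\nu$ belong to the class, with $\|\mu^*-\nu^*\|_{E_n}\le4\gamma_n$. Then $w=V_n\star(\mu-\nu)$ satisfies $\|w\|_\infty\le4\gamma_n$ and $\int\|x\|^q|w|\le C(1+A)$. Splitting the integral at $\|x\|=\gamma_n^{-1/(d+q)}$ gives

$$N_{V_n}(\mu,\nu)\le\delta_n:=C(1+A)\gamma_n^{(q-2)/(d+q)},\tag{6}$$

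and $\delta_n$ is negligible. Apply Lemma 1 with $B=1+A$, and then Theorem 2 with

$$\Omega=\tfrac12\big[(1-2\eta)\Lambda_nS\times(-\Lambda_n^2,\Lambda_n^2)^{d-r}\big].$$

Since $\lambda_1$ is additive on products, we obtain, uniformly over such pairs,

$$W_2^2(\mu,\nu)\le\frac{4\lambda_1(S)+o(1)}{(1-2\eta)^2\Lambda_n^2}.\tag{7}$$

By Markov's inequality, $\mathbb P_\mu(\|\hat\phi_n-\mu^*\|_{E_n}\le\gamma_n)\ge1-\gamma_n$. If $\mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\le1/2$, this event intersects the corresponding event for $\nu$. Hence (7) applies, and letting $\eta\to0$ proves the bound on $\Delta_n$.

*Step 3. The estimator.* The class is compact for $W_2$, and $|\mu^*(\xi)-\nu^*(\xi)|\le\|\xi\|W_2(\mu,\nu)$. We can therefore choose a finite subset $\mathcal N_n$ of the class which approximates every member within $\gamma_n$, simultaneously for $W_2$ and for the distance $\|\mu^*-\nu^*\|_{E_n}$. Let

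$$\mathcal F_n=\{\nu\in\mathcal N_n:\ \|\nu^*-\hat\phi_n\|_{E_n}\le2\gamma_n\}.$$

If $\mathcal F_n$ is empty, let $\hat\mu_n=\delta_0$. Otherwise, let $\hat\mu_n$ be its first element in a fixed ordering.

With probability at least $1-\gamma_n$, the set $\mathcal F_n$ contains a measure within $\gamma_n$ of $\mu$ for $W_2$. The complementary event contributes at most $4(1+A)\gamma_n$ to the risk. So the risk satisfies the bound (7).

When $d=r=1$, take instead the center of $\mathcal F_n$ given by Proposition 1. By (6),

$$\sup_\mu\mathbb E_\mu W_2^2(\hat\mu_n,\mu)\le\frac{\pi^2/3+o(1)}{(1-2\eta)^2\Lambda_n^2}.\tag{8}$$

*Step 4. One noisy direction when $d>1$.* Now $A$ is fixed. Let $l=\log n$, $R=l^{4/(q-2)}$ and $\mathcal G=l^{-2}\mathbb Z^{d-1}\cap[-R,R]^{d-1}$. Let $z(x'')$ be a nearest point of $\mathcal G$, with a fixed rule for ties, and let $\kappa$ be the projection of $\mathbb R$ onto $[-R,R]$. The image of $\mu$ by $x\mapsto(\kappa(x_1),z(x''))$ is

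$$\mu^\flat=\sum_{z\in\mathcal G}p_z\,(\kappa_\#\mu_z)\otimes\delta_z,$$

where $p_z=\mathbb P(z(X'')=z)$ and $\mu_z$ is the conditional law of the first coordinate. This map moves $x$ by at most $\sqrt d\,l^{-2}$ if $\|x\|\le R$, and by at most $\|x\|$ in any case. Hence $W_2^2(\mu,\mu^\flat)\le Cl^{-4}$.

Choose $b$ such that $|\mathcal G|R^2l^{-b}\le l^{-4}$, and let $n'=\lfloor nl^{-b}/2\rfloor$. The labels $z(X_i'')$ are observed, and we write $\hat p_z$ for their frequencies. If the label $z$ occurs at least $n'$ times, let $\hat\mu_z$ be the estimator of (8) computed from the first coordinates of its first $n'$ occurrences. For the moment class, we use here the moment bound $(\log n')^{b+1}$. If the label occurs fewer times, let $\hat\mu_z=\delta_0$. Define

$$\hat\mu_n=\sum_{z\in\mathcal G}\hat p_z\,(\kappa_\#\hat\mu_z)\otimes\delta_z .$$

Replacing $\hat p_z$ by $p_z$ moves this measure by an expected squared distance at most $4dR^2|\mathcal G|n^{-1/2}$. We then transport to $\mu^\flat$ within each label.

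The labels with $p_z<l^{-b}$ contribute at most $4l^{-4}$. If $p_z\ge l^{-b}$, then $\mu_z$ belongs to the one-dimensional class used above. By Chebyshev's inequality, such a label occurs fewer than $n'$ times with probability at most $4l^b/n$, and the loss never exceeds $4R^2$. Given the labels, the selected observations are i.i.d. with law $\mu_z\star\mathcal N(0,1)$, so (8) applies with $n'$.

Since $\Lambda_{n'}\sim\Lambda_n$ and $l^{-4}=o(\Lambda_n^{-2})$, Minkowski's inequality shows that (8) holds in dimension $d$. Letting $\eta\to0$ completes the proof. □

### 3.2 Lower bounds

**Proposition 3.** *For either class, and every lattice $L\subset\mathbb R^r$ with $L^\circ\cap S=\{0\}$,*

$$\liminf\Lambda_n^2\mathcal R_n\ge G(L),\qquad\liminf\Lambda_n\Delta_n\ge\rho(L).$$

**Remark 2.** The lower bounds of [12] perturb a density by many small bumps. Here the hypotheses are the translates of a fine lattice, and the sample carries almost no information on the translation.

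**Proof of Proposition 3.** Using measures of the form $\mu\otimes\delta_0$ and projecting the estimator, we may assume that $d=r$.

The quantities $G$ and $\rho$ depend continuously on a basis of $L$. After dilating $L^\circ$ slightly and perturbing its basis, we may thus assume that $L^\circ\subset\mathbb Q^r$ and $L^\circ\cap(1+2\eta)S=\{0\}$ for some $\eta>0$. Choose integers $N$ with $NL^\circ\subset\mathbb Z^r$, such that $N\sim\Lambda_n$ for the moment class and $N\sim M\Lambda_n$ for $\mathcal B(M)$. Put $L_n=L/N$, so that $L_n^\circ=NL^\circ$ and $L_n\supset2\pi\mathbb Z^r$.

Fix $\epsilon\in(0,1/2)$, and let $\varphi$ be the standard Gaussian density. We shall construct measures $\mu_t$ in the class, for $t\in\mathbb R^r/L_n$, together with a probability measure $\bar\mu$ and a map $\Psi:\mathbb R^r\to\mathbb R^r$, such that:

* **(i)** $\sup_t\chi^2(\mu_t\star\varphi,\bar\mu\star\varphi)=o(1/n)$;
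* **(ii)** $\Psi$ is $\alpha$-Lipschitz, with $\alpha N\le(1+o(1))\Lambda_n/\cos\epsilon$, and $\mu_t\{x:\Psi(x)\notin t+L_n\}\le\epsilon^2$ for all $t$.

*The moment class.* Take $2m\ge q+2$, and $a$ so large that $\int\|x\|^qg<A$. Define $\mu_t$ by (5) with the lattice $L_n$. These are probability measures for large $n$. Their $q$-th moments are Riemann sums, which converge to $\int\|x\|^qg$ uniformly in $t$. So they belong to the class, and (ii) holds with $\Psi$ the identity.

Let $\bar\mu$ have density $g$. Poisson's formula and a shift of contour give

$$\mu_t\star\varphi(y)=\sum_{k\in L_n^\circ}e^{i\langle k,y-t\rangle}e^{-\|k\|^2/2}\int g(y+z+ik)\varphi(z)\,dz .$$

With $\omega(x)=\prod_j(1+|x_j|)^{-2m}$, we have $|g(x+ik)|\le Ce^{C\|k\|}\omega(x)$ and $\omega\star\varphi\le C\omega$. Also $g\star\varphi\ge c\,\omega$, as one sees by integrating over a unit cube. The nonzero $k\in L_n^\circ$ are integer vectors of norm at least $(1+\eta)\sqrt{\log n}$. Hence

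$$\Big|\frac{\mu_t\star\varphi}{g\star\varphi}-1\Big|\le C\sum_{k\in L_n^\circ\setminus\{0\}}e^{-\|k\|^2/2+C\|k\|}\le n^{-(1+\eta)^2/2+o(1)},$$

which gives (i).

*The class $\mathcal B(M)$.* Identify the torus $\mathbb R^r/2\pi\mathbb Z^r$ with $(-\pi,\pi]^r$, and give it the normalized Haar measure. Let $h$ be the density proportional to $\prod_j(1+\cos\theta_j)^m$, where $m$ is fixed so that $\{\|\theta\|_\infty>\epsilon\}$ has mass less than $\epsilon^2$. Let $\Gamma$ be the finite group $L_n/2\pi\mathbb Z^r$. Define $\mu_t$ and $\bar\mu$ as the images of

$$\frac1{|\Gamma|}\sum_{\theta\in t+\Gamma}h(\theta)\delta_\theta\qquad\text{and}\qquad h(\theta)\,d\theta$$

by the map $\theta\mapsto(M\sin\theta_j)_{j\le r}$.

The mean of $e^{i\langle k,\theta\rangle}$ over $t+\Gamma$ vanishes for $k\in\mathbb Z^r\setminus L_n^\circ$, in particular for $0<\|k\|_1<(1+2\eta)N$. For large $n$, therefore, $\mu_t$ is a probability measure with the same moments as $\bar\mu$ in all total degrees less than $J=\lceil(1+\eta)N\rceil$.

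We use the standard moment-matching bound, see [7] and [18]. Let $b=rM^2$. As $\bar\mu$ is centered, Jensen's inequality gives $\bar\mu\star\varphi\ge e^{-b/2}\varphi$. Consequently

$$\chi^2(\mu_t\star\varphi,\bar\mu\star\varphi)\le e^{b/2}\iint e^{\langle x,y\rangle}(\mu_t-\bar\mu)(dx)(\mu_t-\bar\mu)(dy)\le4e^{b/2}\sum_{j\ge J}\frac{b^j}{j!}=n^{-1-\eta+o(1)}.$$

This is (i). For (ii), let $\Psi(x)_j$ be the arcsine of the projection of $x_j/M$ onto $[-\sin\epsilon,\sin\epsilon]$, so that $\alpha=1/(M\cos\epsilon)$. The map $\Psi$ recovers $\theta$ whenever $\|\theta\|_\infty\le\epsilon$. By convergence of Riemann sums, the other points have mass at most $\epsilon^2$ for large $n$, uniformly in $t$.

*Conclusion.* Write $\rho=\rho(L)$ and $f_t(x)=\mathrm{dist}(\Psi(x),t+L_n)$. This function is $\alpha$-Lipschitz and bounded by $\rho/N$. By (ii), for every probability measure $\nu$,

$$\|f_t\|_{\mathbb L^2(\nu)}\le\alpha W_2(\nu,\mu_t)+\epsilon\rho/N.\tag{9}$$

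By (i), $\sup_t\mathrm{TV}(\mathbb P_{\mu_t},\mathbb P_{\bar\mu})\to0$. For each $x$, the mean of $f_t(x)^2$ over $t$ is $G(L)/N^2$. Hence, with $dt$ the uniform probability and uniformly over estimators,

$$\int\mathbb E_{\mu_t}\|f_t\|^2_{\mathbb L^2(\hat\mu_n)}\,dt=\mathbb E_{\bar\mu}\int\|f_t\|^2_{\mathbb L^2(\hat\mu_n)}\,dt+o(N^{-2})=\frac{G(L)+o(1)}{N^2}.$$

With (9) and Minkowski's inequality, this gives $\alpha N\sqrt{\mathcal R_n}\ge\sqrt{G(L)}-\epsilon\rho-o(1)$.

Next, take $t$ at distance $\rho/N$ from $L_n$. By (ii), $\|f_t\|_{\mathbb L^2(\mu_0)}\ge(1-\epsilon)\rho/N$, so (9) gives $\alpha N\Delta_n\ge(1-2\epsilon)\rho$. It remains to let $\epsilon\to0$. □

### 3.3 Computation of the constants

We now prove Theorem 1 by combining Propositions 2 and 3.

**Case 1: one noisy direction.** Here $S=(-1,1)$ and $4\lambda_1(S)=\pi^2$. The lattice $L=2\pi\mathbb Z$ has $L^\circ=\mathbb Z$, $G(L)=\pi^2/3$ and $\rho(L)=\pi$. The upper and lower bounds coincide for both $\mathcal R_n$ and $\Delta_n$.

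**Case 2: two noisy directions, on the cube.** The set $S$ is a square of side $\sqrt2$, so $4\lambda_1(S)=4\pi^2$. Let $L$ be generated by $(2\pi,2\pi)$ and $(2\pi,-2\pi)$. Its dual is $\{k:k_1\pm k_2\in\mathbb Z\}$, which meets $S$ only at $0$ because $\|k\|_1=\max_\pm|k_1\pm k_2|$. We have $\rho(L)=2\pi$ and $G(L)=4\pi^2/3$, which proves item 2.

**Case 3: any number of noisy directions.** The lattice $2\pi\mathbb Z^r$ gives the lower bound $r\pi^2/3$. The set $S$ contains a cube of side $2/\sqrt r$ for the moment class, and of side $2/r$ for $\mathcal B(M)$. So $4\lambda_1(S)$ is at most $\pi^2r^2$ and $\pi^2r^3$ respectively.

By the Minkowski–Hlawka theorem [9], some lattice of covolume at most $\mathrm{vol}(S)$ meets $S$ only at $0$. Take it as $L^\circ$, so that $v(L)\ge(2\pi)^r/\mathrm{vol}(S)$. Let $\omega_r$ be the volume of the Euclidean unit ball. Comparing the Voronoi cell of $L$ with a ball of the same volume,

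$$G(L)\ge\frac r{r+2}\Big(\frac{v(L)}{\omega_r}\Big)^{2/r}\ge\frac{4\pi^2}3\big(\omega_r\mathrm{vol}(S)\big)^{-2/r}.$$

Here $\mathrm{vol}(S)$ is $\omega_r$ or $2^r/r!$. By Stirling's formula, the right side is at least $cr^2$ or $cr^3$ respectively, with $c$ absolute. This completes the proof of Theorem 1. □

## A Comparison with kernel estimators

Let $d=1$. The estimator of [8] is built on a symmetric density $k$ whose transform is supported in $[-1,1]$ and satisfies the regularity assumptions of that paper. Let $\beta=\int x^2k(x)\,dx$, and take the bandwidth $h=c/\sqrt{\log n}$.

The stochastic term in Proposition 2 of [8] tends to zero exactly when $c>1$, and it is then polynomially small in $n$. The squared bias at $\delta_0$ equals $\beta h^2$. For $c>1$, therefore,

$$\mathbb E_{\delta_0}W_2^2(\hat\mu_n,\delta_0)\sim\frac{c^2\beta}{\log n}.$$

The choices made in Section 2 of [8] give $\beta=12$ and $c^2=2$. By Bohman's inequality [3], every density whose transform is supported in $[-1,1]$ has $\beta\ge\pi^2$.

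The measure $\delta_0$ belongs to both classes. By Theorem 1, the maximal risk of any of these estimators is thus asymptotically more than three times the minimax risk on $\mathcal M(q,A)$. On $\mathcal B(M)$, the ratio tends to infinity.
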